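\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ha}{\widehat a}
\newcommand{\hmm}{\widehat m}
\newcommand{\hv}{\widehat v}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for the Integro-Differential\\ Models of AdaGrad, RMSProp, and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heredia modeled AdaGrad, RMSProp, and Adam by integro-differential equations with a forward time shift, and proved six theorems on their stability and convergence. We give a short, self-contained proof of all six, with the same rates and no added hypotheses. Dissipation makes the velocity square integrable, so at late times the trajectory is almost constant on windows of any fixed length. One can then pass to the limit directly in the equation of motion, which forces the gradient and the moments to vanish together. Barbalat's lemma, uniform-continuity estimates, and a lower bound on the Adam gain are not needed.
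\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{\theta\in\R^n}f(\theta),
\]
where $f$ is continuously differentiable and need not be convex. AdaGrad \cite{DHS}, RMSProp \cite{TH}, and Adam \cite{KB} approach it with gradient steps that are rescaled by a record of earlier gradients. In the continuous-time models of Heredia \cite{H}, this record is a convolution evaluated at time $t+\alpha$, where $\alpha$ is the learning rate.

The main theoretical result of \cite{H} is that these models dissipate an energy and become stationary, with rates for AdaGrad and RMSProp. It is spread over six theorems and ends with Theorem~6, on Adam with a nonconvex objective. Since \cite{H} does not single out one of them, we prove all six. The proof is simpler in three ways:
\begin{itemize}
\item \textbf{One limit gives stationarity.} After the energy inequality for Adam, the proof in \cite{H} bounds the second moment and then bounds the gain from below. It shows that the first moment is square integrable, bounded, and uniformly continuous, and applies Barbalat's lemma. It next proves uniform continuity of the trajectory, the gradient, and the derivative of the first moment, and applies Barbalat's lemma again. AdaGrad and RMSProp require a third application. One passage to the limit, in Theorem~\ref{thm:main}, replaces all these steps.
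\item \textbf{One inequality bounds the memory.} The memory of AdaGrad and RMSProp is bounded in \cite{H} by three arguments: a bootstrap from a subexponential rate in the convex case, and one argument for each algorithm in the nonconvex case. Lemma~\ref{lem:memory} covers every kernel with one quadratic inequality.
\item \textbf{The convex case needs no separate theory.} It follows from the general case and one use of Gronwall's inequality. The Lipschitz constant of $\nabla f$ is used only in the one bound whose statement contains it.
\end{itemize}

The remaining sections are:
\begin{enumerate}[label=\textbf{Sec.~\arabic*.},start=2,leftmargin=*,align=left]
\item \textbf{Continuous-Time Models.} The equations of \cite{H} are recalled.
\item \textbf{Theoretical Framework.} Stationarity is proved for all the models, followed by the convex and nonconvex rates.
\item \textbf{Conclusion.} Each theorem of \cite{H} is matched with the statements that contain it.
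\end{enumerate}

\subsection{Notation}

The function $f\in C^1(\R^n)$ is bounded below, $f_*:=\inf f$, and $\Crit(f):=\{\nabla f=0\}$. Norms and scalar products are Euclidean. For a trajectory $\theta\in C^1([0,\infty);\R^n)$ we write
\[
g(t):=\nabla f(\theta(t)),\qquad \Phi(t):=f(\theta(t))-f_*,\qquad \Phi_0:=\Phi(0).
\]
Convolution is denoted by $(k*u)(t):=\int_0^t k(r)\,u(t-r)\,\D r$. The set of accumulation points of the trajectory is $\omega:=\bigcap_{T\ge0}\overline{\theta([T,\infty))}$. If $\theta$ is bounded, this is a nested intersection of nonempty compact sets. In that case $\omega$ is nonempty and compact, and $\dist(\theta(t),\omega)\to0$.

\subsection{Related Work}

\paragraph{Energies for Adaptive Methods:} The models, the hypotheses, and the functionals $V$ and $E_\rho$ below are those of \cite{H}. Their dissipation inequalities are part of the statements to be proved, and we obtain them by a condensed form of the same computation. For Adam without a time shift, energies of this type appear in Barakat and Bianchi \cite{BB} and in Belotto da Silva and Gazeau \cite{BG}.

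\paragraph{From Dissipation to Stationarity:} The convergence theorems of \cite{BB,BG} concern ordinary differential equations and require at least a locally Lipschitz gradient. Chakrabarti and Chopra \cite{CC} use Barbalat's lemma and assume a bounded Hessian. The argument for Adam closest to ours is that of Huffman and Cohen \cite{HC}, for a mean-field model. They extract limits of time translates of the full state and identify them as equilibria by a rigidity argument. None of these models contains the advanced argument $t+\alpha$. Our proof extracts only a convergent sequence of points of $\R^n$, so it needs neither a flow nor compactness in a space of trajectories.

\paragraph{Classical Tools:} Passing to the limit along time translates in a Volterra equation goes back at least to Miller \cite{M}. For autonomous systems, it is standard that a precompact trajectory with square-integrable velocity accumulates only at equilibria; see Haraux and Jendoubi \cite{HJ}. Theorem~\ref{thm:main} combines these two ideas. Lemma~\ref{lem:memory} adapts the self-bounding estimate for discrete AdaGrad-Norm of Ward, Wu, and Bottou \cite{WWB} and of Traor\'e and Pauwels \cite{TP}. The length estimate in Theorem~\ref{thm:KL} is due to \L{}ojasiewicz \cite{L} and is also used in \cite{H}.

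\medskip
Our contribution is the shorter proof that these tools give for the nonlocal models. No result from the works above is used as a premise.

\section{Continuous-Time Models}

Fix $\alpha>0$ and $\epsilon>0$. As in \cite{H}, every statement concerns a given global classical solution, and the memories start from zero at time $0$.

\begin{definition}[AdaGrad/RMSProp model]
Let $\nu$ be a finite positive Borel measure on $[0,\infty)$ with mass $\|\nu\|$. Put $K(t):=\int e^{-\ell t}\,\D\nu(\ell)$, so that $0\le K\le\|\nu\|$. The model is
\begin{equation}\label{eq:AR}
\dot\theta=-\mu g,\qquad \mu(t):=\frac1{\sqrt{M(t+\alpha)}+\epsilon},\qquad M:=K*\|g\|^2 .
\end{equation}
AdaGrad and RMSProp are the cases $K(t)=\lambda e^{-\xi t}$, $\lambda>0$, with $\xi=0$ and $\xi=\lambda$ respectively. In these two cases $\dot M=\lambda\|g\|^2-\xi M$.
\end{definition}

\begin{definition}[Adam model]
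For $i=1,2$, let $\beta_i\in[0,1)$, $\lambda_i:=(1-\beta_i)/\alpha$, and $K_i(t):=\lambda_ie^{-\lambda_it}$. Put
\begin{gather*}
\hmm(t):=(K_1*g)(t+\alpha),\qquad \hv(t):=(K_2*\|g\|^2)(t+\alpha),\\
\eta(t):=\frac{\sqrt{1-\beta_2^{t/\alpha}}}{1-\beta_1^{t/\alpha}},\qquad \varepsilon(t):=\epsilon\sqrt{1-\beta_2^{t/\alpha}} .
\end{gather*}
The model is
\begin{equation}\label{eq:Adam}
\dot\theta=-\ha\,\hmm,\qquad \ha(t):=\frac{\eta(t+\alpha)}{\sqrt{\hv(t)}+\varepsilon(t+\alpha)} .
\end{equation}
\end{definition}

Differentiating the two convolutions gives
\begin{equation}\label{eq:moments}
\dot{\hmm}(t)=\lambda_1\bigl(g(t+\alpha)-\hmm(t)\bigr),\qquad
\dot{\hv}(t)=\lambda_2\bigl(\|g(t+\alpha)\|^2-\hv(t)\bigr).
\end{equation}

\section{Theoretical Framework}

\subsection{General Assumptions and Stationarity}

Let $\psi_\beta(q):=\frac{\D}{\D q}\log(1-\beta^q)$. The stability constants of \cite{H} are
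\[
\mathcal H:=\sup_{q\ge1}\Bigl\{\tfrac12\psi_{\beta_2}(q)-\psi_{\beta_1}(q)+\tfrac{1-\beta_2}2\Bigr\},
\qquad c_\beta:=1-\frac{\mathcal H}{2(1-\beta_1)} .
\]
With $q=t/\alpha$, these definitions read
\begin{equation}\label{eq:H}
\sup_{t\ge\alpha}\frac{\dot\eta(t)}{\eta(t)}+\frac{\lambda_2}2=\frac{\mathcal H}{\alpha}=2\lambda_1(1-c_\beta).
\end{equation}
The energy is
\[
V:=\Phi\quad\text{for \eqref{eq:AR}},\qquad\qquad
V:=\Phi+\frac{\ha}{2\lambda_1}\|\hmm\|^2\quad\text{for \eqref{eq:Adam}}.
\]
We work under the following two hypotheses of \cite{H}.

\begin{assumption}[Adam only]\label{ass:adam}
We have $c_\beta>0$, and for some $\sigma_\alpha\in[0,c_\beta)$,
\[
\langle g(t)-g(t+\alpha),\hmm(t)\rangle\ge-\sigma_\alpha\|\hmm(t)\|^2,\qquad t\ge0 .
\]
\end{assumption}

\begin{assumption}\label{ass:compact}
The set $S:=\{x\in\R^n: f(x)\le f_*+V(0)\}$ is compact.
\end{assumption}

In \cite{H}, the set $S$ is called $\mathcal S_0$ for \eqref{eq:AR} and $\mathcal K_0$ for \eqref{eq:Adam}. Note that $\min_Sf=f_*$, and put $G:=\max_S\|\nabla f\|$. We say that the \emph{Polyak--\L{}ojasiewicz (PL) inequality} holds if $\|\nabla f\|^2\ge C_{\rm PL}(f-f_*)$ on $S$ for some $C_{\rm PL}>0$.

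\begin{lemma}[Dissipation]\label{lem:diss}
For all $t\ge0$,
\begin{equation}\label{eq:diss}
\dot V=-\mu\|g\|^2\quad\text{for \eqref{eq:AR}},\qquad\quad
\dot V\le-(c_\beta-\sigma_\alpha)\,\ha\,\|\hmm\|^2\quad\text{for \eqref{eq:Adam}}.
\end{equation}
In both models, $\theta(t)\in S$ for all $t\ge0$, and $\int_0^\infty\|\dot\theta\|^2\,\D t<\infty$.
\end{lemma}

\begin{proof}
The first formula is the chain rule. Dropping $\sqrt M$ and $\sqrt{\hv}$ from the denominators gives
\begin{equation}\label{eq:upper}
0<\mu\le\frac1\epsilon,\qquad 0<\ha\le\frac1{\epsilon(1-\beta_1)} .
\end{equation}

For Adam, fix $t$. If $\hmm(t)=0$, then $\dot\theta(t)=0$ and $\ha(s)\|\hmm(s)\|^2=O((s-t)^2)$, so $\dot V(t)=0$, as required. Otherwise $g\not\equiv0$ on $[0,t+\alpha]$. Then $\hv(t)>0$, and the denominator $D$ of $\ha$ is differentiable at $t$. From $\dot{\hv}\ge-\lambda_2\hv$ and $\dot\varepsilon\ge0$ we get $\dot D\ge-\frac{\lambda_2}2D$, so $\dot{\ha}\le2\lambda_1(1-c_\beta)\,\ha$ by \eqref{eq:H}. The product rule, \eqref{eq:moments}, and Assumption~\ref{ass:adam} now give
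\[
\dot V=-\ha\,\langle g(t)-g(t+\alpha),\hmm\rangle-\ha\|\hmm\|^2+\frac{\dot{\ha}}{2\lambda_1}\|\hmm\|^2
\le(\sigma_\alpha-c_\beta)\,\ha\,\|\hmm\|^2 .
\]

By \eqref{eq:diss} and \eqref{eq:upper}, each model satisfies $\dot V\le-\gamma\|\dot\theta\|^2$ for some constant $\gamma>0$. Hence $V(t)+\gamma\int_0^t\|\dot\theta\|^2\le V(0)$. The last two claims follow because $0\le\Phi\le V$.
\end{proof}

The next lemma is not needed for Adam.

\begin{lemma}[Bounded memory]\label{lem:memory}
For \eqref{eq:AR}, put $X:=\|\nu\|\Phi_0+\sqrt{\|\nu\|(\epsilon\Phi_0+\alpha G^2)}$. Then
\[
M\le X^2,\qquad \mu\ge\mu_0:=\frac1{X+\epsilon},\qquad \int_0^\infty\|g\|^2\,\D t\le\frac{\Phi_0}{\mu_0}.
\]
\end{lemma}

\begin{proof}
Fix $T>0$, and define $x\ge0$ by $x^2=\|\nu\|\int_0^{T+\alpha}\|g\|^2$. Then $M\le x^2$ on $[0,T+\alpha]$, so $\mu\ge1/(x+\epsilon)$ on $[0,T]$. Integrating \eqref{eq:diss} gives $\int_0^T\|g\|^2\le(x+\epsilon)\Phi_0$, and therefore
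\[
x^2\le\|\nu\|\bigl((x+\epsilon)\Phi_0+\alpha G^2\bigr).
\]
For $b,c\ge0$, the inequality $x^2\le bx+c$ implies $x\le b+\sqrt c$. Thus $x\le X$ for every $T$, which proves the three bounds.
\end{proof}

\begin{theorem}[Stationarity of AdaGrad, RMSProp, and Adam]\label{thm:main}
Let $\theta$ solve \eqref{eq:AR} under Assumption~\ref{ass:compact}, or \eqref{eq:Adam} under Assumptions~\ref{ass:adam} and~\ref{ass:compact}. Then \eqref{eq:diss} holds, $\theta$ stays in $S$, and as $t\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item $g\to0$ and $\dot\theta\to0$. For Adam, $\hmm\to0$ and $\hv\to0$. For RMSProp, $M\to0$.
\item $\omega$ is a nonempty compact subset of $\Crit(f)\cap S$, and $f(\theta(t))$ has a finite limit $f_\infty$.
\item If $\Crit(f)\cap S$ is finite, then $\theta(t)$ converges to one of its points.
\item Under the PL inequality, every point of $\omega$ minimizes $f$, and $f_\infty=f_*$. If the minimizer is unique, $\theta(t)$ converges to it.
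\end{enumerate}
\end{theorem}

\begin{proof}
The first two assertions are in Lemma~\ref{lem:diss}. Take any sequence $t_j\to\infty$ along which $\theta(t_j)$ converges, say to $p$, and put $u:=\nabla f(p)$. For fixed $s\in\R$ and large $j$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:diss} give
\[
\|\theta(t_j+s)-\theta(t_j)\|^2\le|s|\int_{t_j-|s|}^\infty\|\dot\theta\|^2\,\D t\longrightarrow0 .
\]
Hence $g(t_j+s)\to u$ for every $s\in\R$. Extend $g$ by zero to negative times. Since $\|g\|\le G$, dominated convergence shows that, for every kernel $k\ge0$ of integral one and every $s\ge0$,
\begin{equation}\label{eq:freeze}
(k*g)(t_j+s)=\int_0^\infty k(r)\,g(t_j+s-r)\,\D r\to u,\qquad (k*\|g\|^2)(t_j+s)\to\|u\|^2 .
\end{equation}
This applies to $K_1$, $K_2$, and the RMSProp kernel. Now insert these limits in the equation of motion, using $\eta\to1$ and $\varepsilon\to\epsilon$ for \eqref{eq:Adam}, and Lemma~\ref{lem:memory} for \eqref{eq:AR}. For every $s\ge0$ we obtain, respectively,
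\[
\lim_{j}\|\dot\theta(t_j+s)\|=\frac{\|u\|}{\|u\|+\epsilon}
\qquad\text{and}\qquad
\liminf_j\|\dot\theta(t_j+s)\|\ge\mu_0\|u\| .
\]
But $\int_0^1\|\dot\theta(t_j+s)\|^2\,\D s\to0$, so Fatou's lemma forces $u=0$.

It follows that every quantity in (a) tends to zero along $(t_j)$: for the memories use \eqref{eq:freeze}, and then for $\dot\theta$ use \eqref{eq:upper}. Since $S$ is compact, every sequence of times tending to infinity has a subsequence of this kind. This proves (a) and the inclusion $\omega\subseteq\Crit(f)\cap S$. The function $V$ is nonincreasing and nonnegative, and $V-\Phi\to0$ by (a) and \eqref{eq:upper}. So $\Phi$ converges, which completes (b).

For (c), take disjoint open balls centered at the finitely many points of $\omega$. The trajectory eventually stays in their union, and hence, by continuity, in one of them. Thus $\omega$ is a single point, and $\theta(t)$ converges to it. For (d), the PL inequality gives $f=f_*$ on $\Crit(f)\cap S$. The claims then follow from (b) and (c).
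\end{proof}

The time shift has no effect on this argument, because \eqref{eq:freeze} has the same limit for every $s$. Assumption~\ref{ass:adam} enters only through Lemma~\ref{lem:diss}.

\begin{corollary}[Extended memory functional]\label{cor:E}
For AdaGrad and RMSProp, let $\rho:=\mu_0/(2\lambda)$ and $E_\rho:=\Phi+\rho M$. Then
\begin{equation}\label{eq:E}
\dot E_\rho\le-\tfrac{\mu_0}2\|g\|^2-\rho\xi M\le0 .
\end{equation}
For AdaGrad, $M$ is nondecreasing and has a finite limit $M_\infty$, which is positive unless $g\equiv0$. Under the PL inequality, $E_\rho\to\rho M_\infty$ for AdaGrad, while for RMSProp
\begin{equation}\label{eq:Eexp}
\max\{\Phi(t),\rho M(t)\}\le E_\rho(t)\le E_\rho(0)e^{-\kappa t},\qquad \kappa:=\min\{\mu_0C_{\rm PL}/2,\ \lambda\}.
\end{equation}
\end{corollary}

\begin{proof}
We have $\dot E_\rho=-(\mu-\mu_0/2)\|g\|^2-\rho\xi M$ and $\mu\ge\mu_0$, which gives \eqref{eq:E}. For AdaGrad, $M(t)=\lambda\int_0^t\|g\|^2\le X^2$, and under the PL inequality $\Phi\to0$ by Theorem~\ref{thm:main}(d). For RMSProp, the PL inequality turns \eqref{eq:E} into $\dot E_\rho\le-\kappa E_\rho$.
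\end{proof}

\subsection{Case I: Convex Objectives}

Let $f$ be $m$-strongly convex with $m>0$, that is,
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac m2\|y-x\|^2\qquad\text{for all }x,y .
\]
Then $f$ is coercive, so Assumption~\ref{ass:compact} holds automatically, and its only critical point is its minimizer $\theta^*$. Moreover,
\begin{equation}\label{eq:sc}
\tfrac m2\|x-\theta^*\|^2\le f(x)-f_*\le\tfrac1{2m}\|\nabla f(x)\|^2,\qquad
\langle\nabla f(x),x-\theta^*\rangle\ge m\|x-\theta^*\|^2 .
\end{equation}
The first inequality is the definition for the pair $(\theta^*,x)$. The second follows by minimizing both sides of the definition over $y$, and the third by adding the definitions for $(x,\theta^*)$ and $(\theta^*,x)$. In particular, the PL inequality holds with $C_{\rm PL}=2m$.

\begin{theorem}[Strongly convex objectives]\label{thm:convex}
Let $f\in C^1(\R^n)$ be $m$-strongly convex, and put $R(t):=\|\theta(t)-\theta^*\|$.
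\begin{enumerate}[label=(\alph*)]
\item For \eqref{eq:AR} with any $\nu$, we have $R(t)\le R(0)e^{-m\mu_0t}$. In particular, $R(t)\le Ce^{-c\sqrt t}$ for some $C,c>0$.
\item If in addition $\nabla f$ is $L$-Lipschitz, then with $B:=L\sqrt{2\|\nu\|\Phi_0/m}$,
\[
R(t)\le R(0)e^{-mI_\alpha(t)},\qquad I_\alpha(t):=\int_0^t\frac{\D s}{\epsilon+B\sqrt{s+\alpha}} .
\]
When $B>0$,
\[
I_\alpha(t)=\frac2B\bigl(\sqrt{t+\alpha}-\sqrt\alpha\bigr)-\frac{2\epsilon}{B^2}\log\frac{\epsilon+B\sqrt{t+\alpha}}{\epsilon+B\sqrt\alpha}\sim\frac2B\sqrt t\qquad(t\to\infty).
\]
\item For AdaGrad and RMSProp, $\dot E_\rho\le-m\mu_0\Phi-\rho\xi M$. For RMSProp, \eqref{eq:Eexp} holds with $\kappa=\min\{m\mu_0,\lambda\}$, and $R(t)\le\sqrt{2E_\rho(0)/m}\;e^{-\kappa t/2}$.
\item For Adam under Assumption~\ref{ass:adam}, \eqref{eq:diss} holds, and $\hmm\to0$, $g\to0$, $\theta\to\theta^*$.
\end{enumerate}
\end{theorem}

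\begin{proof}
Along \eqref{eq:AR}, the last inequality in \eqref{eq:sc} gives $\frac{\D}{\D t}R^2\le-2m\mu R^2$. Hence
\[
R(t)\le R(0)\exp\Bigl(-m\int_0^t\mu(s)\,\D s\Bigr).
\]
Part (a) follows from $\mu\ge\mu_0$ and $t\ge\sqrt t-1$. In (b) we have $\|g\|\le LR\le L\sqrt{2\Phi_0/m}$, so $M(s+\alpha)\le B^2(s+\alpha)$ and $\int_0^t\mu\ge I_\alpha(t)$. The closed form is checked by differentiation. Part (c) is Corollary~\ref{cor:E} combined with \eqref{eq:sc}. Part (d) is Theorem~\ref{thm:main} with $\Crit(f)=\{\theta^*\}$.
\end{proof}

Part (a) is somewhat stronger than its counterpart in \cite{H}. There the exponential rate is proved for the AdaGrad and RMSProp kernels only, and with a Lipschitz gradient.

\subsection{Case II: Nonconvex Objectives}

Theorem~\ref{thm:main} already contains the nonconvex result for Adam. It remains to prove the rates for \eqref{eq:AR}, under Assumption~\ref{ass:compact}. Put $\Psi(t):=f(\theta(t))-f_\infty$, which is nonincreasing and tends to zero.

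The \emph{uniform Kurdyka--\L{}ojasiewicz (KL) inequality} on $\omega$ states that, for some $C_{\rm KL}>0$ and $\sigma\in[0,1)$, we have $\|\nabla f(x)\|\ge C_{\rm KL}(f(x)-f_\infty)^\sigma$ for all $x$ near $\omega$ with $f(x)>f_\infty$. Since $\dist(\theta(t),\omega)\to0$, it gives a time $T\ge0$ such that
\begin{equation}\label{eq:KL}
\|g(t)\|\ge C_{\rm KL}\Psi(t)^\sigma\qquad\text{whenever $t\ge T$ and $\Psi(t)>0$.}
\end{equation}

\begin{theorem}[Rates under KL and PL]\label{thm:KL}
Let $\theta$ solve \eqref{eq:AR} and satisfy \eqref{eq:KL}, and put $b:=\mu_0C_{\rm KL}^2$. Then $\theta$ has finite length and converges to a point $\theta^*\in\Crit(f)\cap S$ with $f(\theta^*)=f_\infty$. If $\Psi(T)=0$, the trajectory is constant from time $T$ on. Otherwise, for $t\ge T$:
\begin{enumerate}
\item if $\sigma=\frac12$, then $\Psi(t)\le\Psi(T)e^{-b(t-T)}$;
\item if $\sigma>\frac12$, then $\Psi(t)\le\bigl[\Psi(T)^{1-2\sigma}+b(2\sigma-1)(t-T)\bigr]^{-1/(2\sigma-1)}$;
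\item if $\sigma<\frac12$, then $\Psi(t)=0$ once $t\ge T+\Psi(T)^{1-2\sigma}/\bigl(b(1-2\sigma)\bigr)$.
\end{enumerate}
If the PL inequality is assumed in place of \eqref{eq:KL}, then $\theta$ has finite length, converges to a minimizer of $f$ in $S$, and satisfies $\Phi(t)\le\Phi_0e^{-\mu_0C_{\rm PL}t}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $\tau:=\inf\{t\ge T:\Psi(t)=0\}\in[T,\infty]$. After time $\tau$ we have $\Psi\equiv0$, so $\dot\theta\equiv0$ by \eqref{eq:diss}. On $[T,\tau)$,
\[
-\dot\Psi=\|g\|\,\|\dot\theta\|\ \ge\ C_{\rm KL}\Psi^\sigma\|\dot\theta\|\ \ge\ b\,\Psi^{2\sigma}.
\]
Divide by $\Psi^\sigma$ and by $\Psi^{2\sigma}$ in turn, and integrate:
\[
\int_T^\infty\|\dot\theta\|\,\D t\le\frac{\Psi(T)^{1-\sigma}}{C_{\rm KL}(1-\sigma)},
\qquad\qquad
\int_{\Psi(t)}^{\Psi(T)}\frac{\D y}{y^{2\sigma}}\ge b(t-T)\quad(T\le t<\tau).
\]
The first bound gives finite length, hence convergence, and the limit is critical by Theorem~\ref{thm:main}. Evaluating the second integral gives items 1 and 2. For $\sigma<\frac12$ that integral is at most $\Psi(T)^{1-2\sigma}/(1-2\sigma)$, which bounds $\tau$ and gives item 3.

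Under the PL inequality, $\Psi=\Phi$ by Theorem~\ref{thm:main}(d). So \eqref{eq:KL} holds with $T=0$, $\sigma=\frac12$, and $C_{\rm KL}^2=C_{\rm PL}$, and the last assertion follows from the first part.
\end{proof}

\section{Conclusion}

The convergence theory of the three nonlocal models reduces to an energy inequality, a quadratic bound on the memory, and one passage to the limit in the equation of motion. Table~\ref{tab:map} shows where each theorem of \cite{H} is recovered. As in \cite{H}, the existence of a global solution and, for Adam, Assumption~\ref{ass:adam} remain hypotheses.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{In \cite{H}} & \textbf{Subject} & \textbf{Here}\\
\midrule
Theorem 1 & Convex, general kernel & Theorem~\ref{thm:convex}(a), (b)\\
Theorem 2 & Convex, memory functional & Lemma~\ref{lem:memory}, Corollary~\ref{cor:E}, Theorem~\ref{thm:convex}(a), (c)\\
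Theorem 3 & Convex, Adam & Theorem~\ref{thm:convex}(d)\\
Theorem 4 & Nonconvex, PL/KL rates & Lemma~\ref{lem:memory}, Theorems~\ref{thm:main} and~\ref{thm:KL}\\
Theorem 5 & Nonconvex, memory functional & Corollary~\ref{cor:E}, Theorems~\ref{thm:main}(a) and~\ref{thm:KL}\\
Theorem 6 & Nonconvex, Adam & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The six theorems of \cite{H} and the statements that contain them.}
\label{tab:map}
\end{table}

\begin{thebibliography}{99}

\bibitem{BB} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 31(1):244--274, 2021.

\bibitem{BG} A.~Belotto da Silva and M.~Gazeau. A general system of differential equations to model first-order adaptive algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1810.13108.

\bibitem{CC} K.~Chakrabarti and N.~Chopra. Generalized AdaGrad (G-AdaGrad) and Adam: a state-space perspective. arXiv:2106.00092, 2021.

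\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.

\bibitem{HJ} A.~Haraux and M.~A.~Jendoubi. \emph{The Convergence Problem for Dissipative Autonomous Systems: Classical Methods and Recent Advances}. Springer, 2015. arXiv:1502.06841.

\bibitem{H} C.~Heredia. Modeling AdaGrad, RMSProp, and Adam with integro-differential equations. arXiv:2411.09734, 2024. Theorem numbers refer to the revised version containing Theorems 1--6.

\bibitem{HC} E.~Huffman and A.~Cohen. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658, 2026.

\bibitem{KB} D.~P.~Kingma and J.~Ba. Adam: a method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem{L} S.~\L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

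\bibitem{M} R.~K.~Miller. Asymptotic behavior of solutions of nonlinear Volterra equations. \emph{Bull. Amer. Math. Soc.}, 72(1), 1966.

\bibitem{TH} T.~Tieleman and G.~Hinton. Lecture 6.5: RMSProp. \emph{Neural Networks for Machine Learning}, Coursera, 2012.

\bibitem{TP} C.~Traor\'e and E.~Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. arXiv:2011.12341, 2020.

\bibitem{WWB} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.

\end{thebibliography}

\end{document}
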